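# How Bounded Logits Govern RL Transfer: A Short Proof of the Transferability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) on one reasoning task can help or harm a language model on another. Cheng, Huang, Zhu and Sojoudi (2026) explain this with a two-stage policy that first selects a strategy and then produces an answer. Their main theorem states that, as the KL penalty vanishes, the trained strategy policy on any prompt is the base policy conditioned on the strategies best supported by the training data. Its proof estimates how the two stages interact during training. Is this estimate necessary? We show that it is not. Whatever the answer policy does, each centered strategy logit stays above an explicit level. These logits sum to zero, so they are bounded. The limit of each stage then follows from the fact that a vector of zero variance is constant. This yields a short, self-contained proof of the full theorem under the original assumptions.

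## 1 Introduction

RL on mathematics can improve a large language model (LLM) in other domains (Huan et al., 2025). It can also reduce the number of problems the model solves under repeated sampling (Yue et al., 2025). Cheng et al. (2026) trace both effects to a reweighting of reasoning strategies. Their transferability theorem (Theorem 4.1 in their paper) identifies the strategies that survive RL on an unseen prompt. Their results on target reward, coverage and compute scaling build on it.

The difficult part of the theorem is convergence of training. Answers are learned at a speed set by the strategy probabilities, while strategies receive rewards set by the changing answer policy. Each stage therefore seems to require control of the other. The original proof, which to our knowledge is the only earlier one, bounds the error in the rewards by the dissipation of the answer dynamics and builds a joint Lyapunov function. Can the two stages be handled one at a time?

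They can, once the trajectory is known to be bounded. Let $\ell_z(t)$ be the centered logit of strategy $z$ on a training prompt $x$, and let $\beta$ be the KL coefficient. We show that

$$
\ell_z(t)\ \ge\ \log\pi_0(z|x)-1/\beta\qquad\text{for all }t\ge0. \tag{1.1}
$$

The only property of the answer policy used here is that rewards lie in $[0,1]$.

This paper makes three contributions:

- We prove (1.1), which bounds the strategy parameters without any estimate on the progress of the answer policy (Appendix A.1).
- We deduce the transferability theorem by examining the limit points of the trajectory, first for answers and then for strategies (Section 3 and Appendix A).
- We recover the exponential rate obtained in the original analysis by linearizing at the limit. The theorem does not depend on this step (Appendix B).

## 2 Reasoning Strategy Selection

The model and notation are those of Cheng et al. (2026).

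### 2.1 The two-stage policy

Given a prompt $x$, the policy draws a strategy $z\in[M]$ and then an answer $y$ from a finite set $\mathcal Y$:

$$
\pi_\theta(z|x)\propto\exp\big(\theta_z^\top\phi(x)\big),\qquad
\pi_w(y|x,z)\propto\exp\big(w_y^\top\phi(x,z)\big).
$$

The features $\phi(x),\phi(x,z)\in\mathbb R^d$ are fixed. Each prompt has a nonempty set $\mathcal M(x)$ of valid strategies and a nonempty set $\mathcal A(x)$ of correct answers. The rewards are

$$
R_w(x,z)=\pi_w(\mathcal A(x)|x,z),\qquad
R_{\theta,w}(x)=\sum_{z\in\mathcal M(x)}\pi_\theta(z|x)R_w(x,z).
$$

We write $\pi_0$ and $R_0$ for the policy and reward at the initial parameters $(\theta_0,w_0)$.

### 2.2 Optimization dynamics

For training prompts $x_1,\dots,x_n$ and $\beta>0$, the two stages have objectives

$$
\begin{aligned}
J_{\rm strategy}&=\frac1n\sum_{i}\Big[R_{\theta,w}(x_i)-\beta\operatorname{KL}\big(\pi_\theta(\cdot|x_i)\,\|\,\pi_0(\cdot|x_i)\big)\Big],\\
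J_{\rm ans}&=\frac1n\sum_{i}\sum_{z\in\mathcal M(x_i)}\pi_\theta(z|x_i)\Big[R_w(x_i,z)-\beta\operatorname{KL}\big(\pi_w(\cdot|x_i,z)\,\|\,\pi_0(\cdot|x_i,z)\big)\Big].
\end{aligned}
$$

Training starts at $(\theta_0,w_0)$ and follows the flow

$$
\dot\theta_t=\nabla_\theta J_{\rm strategy}(\theta_t,w_t),\qquad
\dot w_t=\nabla_wJ_{\rm ans}(\theta_t,w_t). \tag{2.1}
$$

## 3 Transfer and Forgetting

**Assumption 1 (Realizability on training data).** The vectors $\phi(x_1),\dots,\phi(x_n)$ are pairwise orthogonal, and there are vectors $(u_y)_{y\in\mathcal Y}$ with

$$
\phi(x_i,z)^\top u_y=\mathbb 1_{y\in\mathcal A(x_i)}-|\mathcal A(x_i)|/|\mathcal Y|
\qquad\text{for all }i\in[n],\ z\in\mathcal M(x_i). \tag{3.1}
$$

### 3.1 The transferability theorem

For a target prompt $x'$, set

$$
c(x',x_i)=\frac{\langle\phi(x'),\phi(x_i)\rangle}{\|\phi(x_i)\|^2},\qquad
s(z)=\sum_{i=1}^nc(x',x_i)\mathbb 1_{z\in\mathcal M(x_i)},\qquad
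\mathcal S(x')=\operatorname*{arg\,max}_{z\in[M]}s(z).
$$

As in the original statement, the definition of $c$ presupposes $\phi(x_i)\ne0$.

**Theorem 3.1 (Transferability of RL; Cheng et al., 2026, Theorem 4.1).** *Let Assumption 1 hold. For every $\beta>0$, the flow (2.1) exists for all $t\ge0$, and on every prompt $x'$ it satisfies*

$$
\pi_{\theta_t}(z|x')\propto\pi_0(z|x')\prod_{i=1}^n\left[\frac{\pi_{\theta_t}(z|x_i)}{\pi_0(z|x_i)}\right]^{c(x',x_i)}. \tag{3.2}
$$

*The limits $\pi_\infty^\beta(z|x')=\lim_{t\to\infty}\pi_{\theta_t}(z|x')$ and $\pi_{\rm RL}(z|x')=\lim_{\beta\downarrow0}\pi^\beta_\infty(z|x')$ exist, and*

$$
\pi_{\rm RL}(z|x')=\frac{\pi_0(z|x')\mathbb 1_{z\in\mathcal S(x')}}{\pi_0(\mathcal S(x')|x')},\qquad
\pi_{\rm RL}(\mathcal M(x')|x')=\frac{\pi_0(\mathcal S(x')\cap\mathcal M(x')|x')}{\pi_0(\mathcal S(x')|x')}. \tag{3.3}
$$

**Assumption 2 (Target answer-feature orthogonality).** Every $\phi(x',z')$ with $z'\in[M]$ is orthogonal to every $\phi(x_i,z)$ with $z\in\mathcal M(x_i)$.

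**Corollary 3.2 (Cheng et al., 2026, Corollary 4.2).** *If Assumptions 1 and 2 both hold, then*

$$
R_{\pi_{\rm RL}}(x')=\frac{\sum_{z\in\mathcal S(x')\cap\mathcal M(x')}\pi_0(z|x')R_0(x',z)}{\pi_0(\mathcal S(x')|x')}.
$$

Appendix A proves both statements in full.

### 3.2 Why no coupling estimate is needed

The KL term pushes up the logit of any strategy whose probability is below $e^{-1/\beta}$ times its initial value. For centered logits, the softmax normalizer is at least one, so a low logit implies a low probability. Together these two facts give (1.1). Since the logits sum to zero, their lower bounds also bound them from above. Hence **the strategy logits stay bounded whatever the answer policy does**.

At any limit point of a bounded trajectory, all probabilities are positive. Positivity is all that the answer stage needs from the strategy stage in order to identify its limit. The strategy stage then sees the same reward at every limit point, and its limit is identified in the same way.

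| Task | Original proof | Present proof |
|---|---|---|
| Control the effect of answers on strategies | Interpolation between answer policies, a reward–variance inequality, Cauchy–Schwarz and Young | Rewards lie in $[0,1]$ |
| Bound the strategy parameters | A weighted sum of two energies | The bound (1.1) and the zero sum |
| Prove convergence | Minimum-norm limiting parameters, two uniform probability bounds, positivity of a Gram operator, Grönwall | Two variances vanish at limit points |

The short passage from training prompts to target prompts follows the original paper and is reproved in Appendix A.2.

## 4 Related Work

**Theory of strategy selection in LLMs.** Chen, Li and Zou (2025) study the selection of reasoning patterns with a two-step tabular policy. The closest work is Cheng et al. (2026). The model, the statements in Section 3, the limiting policy and its convergence rate are theirs. So are the identities expressing the derivatives of squared distances as variances, which we rederive in (A.6) and (A.9). Our contribution is the argument for convergence.

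**Regularized softmax policy gradient.** Conservation of the logit sum is a standard tool (Agarwal et al., 2021; Mei et al., 2020). Mei et al. (2020) view the entropy-regularized update as a contraction, and their Lemma 16 bounds action probabilities from below. Chen, Šiška and Szpruch (2026) bound trajectories for certain log-linear policies. These boundedness arguments use monotone improvement of a single objective, whereas the two blocks of (2.1) ascend different objectives.

Zabounidis et al. (2026, Appendix A.7) record the zero-sum identity and observe that the entropy term outweighs a bounded advantage below a probability threshold. Our bound (1.1) uses the same mechanism, and converts the threshold on a probability into a barrier for the logit itself. Geng et al. (2026) prove a related confinement result for learning in games with a linear restoring term.

**Limit sets and cascade systems.** Identifying a limit through invariance of the set of limit points is the method of LaSalle (1960). Applying it stage by stage to a bounded trajectory is familiar from cascade systems (Seibert and Suarez, 1990; Sontag, 2003). Lemma A.1 proves the one fact we need.

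## 5 Conclusion and Discussion

We proved the RL transferability theorem by first bounding the trajectory and then identifying its limit one stage at a time. A one-sided bound on centered logits takes the place of the quantitative coupling between strategy selection and answer generation. The bound uses the orthogonality in Assumption 1. Cheng et al. remark that their analysis also covers linearly independent prompt features. That variant lies outside their stated theorem, and we do not treat it.

## References

- A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22, 2021.
- X. Chen, T. Li and D. Zou. Reshaping reasoning in LLMs: A theoretical analysis of RL training dynamics through pattern selection. arXiv:2506.04695, 2025.
- Z. Chen, D. Šiška and Ł. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
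- Z. Cheng, Y. Huang, H. Zhu and S. Sojoudi. How RL reshapes LLM reasoning: Transferability, coverage, and scaling laws. arXiv:2610.04158, 2026.
- Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang and F. Fu. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.
- M. Huan et al. Does math reasoning improve general LLM capabilities? Understanding transferability of LLM reasoning. arXiv:2507.00432, 2025.
- H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.
- J. P. LaSalle. Some extensions of Liapunov's second method. *IRE Transactions on Circuit Theory* 7, 1960.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- P. Seibert and R. Suarez. Global stabilization of nonlinear cascade systems. *Systems & Control Letters* 14, 1990.
- E. D. Sontag. A remark on the converging-input converging-state property. *IEEE Transactions on Automatic Control* 48, 2003.
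- Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? arXiv:2504.13837, 2025.
- R. Zabounidis, R. Siegelmann, M. Qadri, W. Kim, S. Stepputtis and K. P. Sycara. Overcoming valid action suppression in unmasked policy gradient algorithms. arXiv:2603.09090, 2026.

## A Proofs for Transfer and Forgetting

We use the basic theory of smooth autonomous ODEs on Euclidean space: solutions exist locally, are unique, depend continuously on their initial values, and continue as long as they stay bounded.

### A.1 Convergence on training prompts

**Lemma A.1 (Maximizers among limit points).** *Let $(\xi_t)_{t\ge0}$ be a bounded solution of a smooth ODE $\dot\xi=F(\xi)$, and let $\Omega$ be the nonempty compact set of its limit points as $t\to\infty$. If $\eta$ maximizes a smooth function $V$ over $\Omega$, then the derivative of $V$ along the flow, $\langle\nabla V,F\rangle$, vanishes at $\eta$.*

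*Proof.* Write $\eta=\lim_k\xi_{t_k}$ with $t_k\to\infty$, and let $\eta_\tau$ be the solution with $\eta_0=\eta$. For small $\tau$ of either sign, continuous dependence gives $\eta_\tau=\lim_k\xi_{t_k+\tau}\in\Omega$. So $\tau\mapsto V(\eta_\tau)$ has a local maximum at $0$. ∎

Regard $\theta$, $w$ and $u$ as matrices with rows $\theta_z^\top$, $w_y^\top$ and $u_y^\top$, with the Frobenius norm. Call $(i,z)$ *valid* if $z\in\mathcal M(x_i)$. Put

$$
\phi_i=\phi(x_i),\qquad\phi_{iz}=\phi(x_i,z),\qquad
r_{iz}(w)=\mathbb 1_{z\in\mathcal M(x_i)}R_w(x_i,z),\qquad w_\star=w_0+u/\beta,
$$

and let $r_i(w)\in[0,1]^M$ have entries $r_{iz}(w)$.

**Theorem A.2 (Limit on training prompts).** *Let Assumption 1 hold and let $\beta>0$. The flow (2.1) exists for all $t\ge0$. For every valid pair, $\pi_{w_t}(\cdot|x_i,z)\to\pi_{w_\star}(\cdot|x_i,z)$. For every $i$, the strategy policy converges to*

$$
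\pi_\infty^\beta(z|x_i)\propto\pi_0(z|x_i)\,e^{r_{iz}(w_\star)/\beta}. \tag{A.1}
$$

*Proof.* Write $\ell_i=\theta\phi_i$, $p_i=\pi_\theta(\cdot|x_i)$ and $q_{iz}=\pi_w(\cdot|x_i,z)$, and mark initial values with a superscript $0$. Subtracting a common vector from all rows of $\theta$ changes no policy and no gradient. We may therefore assume that the rows of $\theta_0$ sum to zero.

**Step 1: The equations of motion.** The Jacobian of softmax is the symmetric matrix $H(p)=\operatorname{diag}(p)-pp^\top$. It annihilates constant vectors, and $v^\top H(p)v=\operatorname{Var}_p(v)$. Softmax probabilities are positive, so this variance vanishes only when $v$ is constant.

If $p$ and $p^0$ have logits $\ell$ and $\ell^0$, the chain rule gives

$$
\nabla_\ell\big[\langle p,r\rangle-\beta\operatorname{KL}(p\|p^0)\big]
=H(p)\big[r-\beta\log(p/p^0)\big]
=H(p)\big[r-\beta(\ell-\ell^0)\big]. \tag{A.2}
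$$

Apply this to each stage. By (3.1), the answer reward $(\mathbb 1_{y\in\mathcal A(x_i)})_y$ at a valid pair differs from $u\phi_{iz}=\beta(w_\star-w_0)\phi_{iz}$ by a constant vector. Hence the vector field of (2.1) is

$$
\dot\theta=\frac1n\sum_iH(p_i)\big[r_i(w)-\beta(\ell_i-\ell_i^0)\big]\phi_i^\top, \tag{A.3}
$$

$$
\dot w=-\frac\beta n\sum_{(i,z)\text{ valid}}p_{iz}\,H(q_{iz})\,(w-w_\star)\,\phi_{iz}\phi_{iz}^\top. \tag{A.4}
$$

With $\kappa_i=\|\phi_i\|^2/n>0$, orthogonality turns (A.3) into

$$
\dot\ell_i=\kappa_iH(p_i)\big[r_i(w)-\beta(\ell_i-\ell_i^0)\big]. \tag{A.5}
$$

In particular, the entries of $\ell_i$ sum to zero at all times. Pairing (A.4) with $w-w_\star$ gives

$$
\frac{d}{dt}\|w-w_\star\|^2=-\frac{2\beta}n\sum_{(i,z)\text{ valid}}p_{iz}\operatorname{Var}_{q_{iz}}\big((w-w_\star)\phi_{iz}\big)\le0. \tag{A.6}
$$

**Step 2: The trajectory is bounded.** By (A.6), $w_t$ is bounded. For the strategy logits, fix $i$ and drop it from the notation. Some entry of $\ell$ is nonnegative, so $\sum_ke^{\ell_k}\ge1$, and therefore $\log p_z\le\ell_z$ for every $z$.

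Write (A.5) using the middle expression in (A.2). Since $r\in[0,1]^M$ and $\operatorname{KL}\ge0$,

$$
\begin{aligned}
\dot\ell_z&=\kappa p_z\Big[r_z-\langle p,r\rangle-\beta\log\frac{p_z}{p_z^0}+\beta\operatorname{KL}(p\|p^0)\Big]\\
&\ge\kappa\beta p_z\Big[\log p_z^0-\frac1\beta-\ell_z\Big].
\end{aligned} \tag{A.7}
$$

Thus $\ell_z$ increases whenever it is below $\log p_z^0-1/\beta$. It starts at $\ell_z^0\ge\log p_z^0$, so it never falls below that level. This proves (1.1), and $\ell_z=-\sum_{k\ne z}\ell_k$ is then bounded above as well.

By (A.3), the rows of $\theta_t-\theta_0$ lie in the span of the orthogonal vectors $\phi_i$, so

$$
\theta_t-\theta_0=\sum_i\big(\ell_i(t)-\ell_i^0\big)\,\phi_i^\top/\|\phi_i\|^2. \tag{A.8}
$$

Hence $(\theta_t,w_t)$ is bounded and exists for all $t\ge0$. Let $\Omega$ be its set of limit points.

**Step 3: The answer limit.** The function $\|w-w_\star\|^2$ is monotone along the trajectory, so it is constant on $\Omega$. Every point of $\Omega$ is therefore a maximizer. By Lemma A.1, every variance in (A.6) vanishes on $\Omega$, so $(w-w_\star)\phi_{iz}$ is a constant vector there. Consequently, throughout $\Omega$,

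$$
q_{iz}=\pi_{w_\star}(\cdot|x_i,z)\ \text{ for all valid pairs},\qquad r_i(w)=r_i(w_\star)\ \text{ for all }i.
$$

**Step 4: The strategy limit.** Let $\ell_i^\star$ be the vector $\ell_i^0+r_i(w_\star)/\beta$, shifted by a constant so that its entries sum to zero. At every point of $\Omega$, Step 3 and (A.5) give

$$
\frac d{dt}\|\ell_i-\ell_i^\star\|^2=-2\kappa_i\beta\operatorname{Var}_{p_i}(\ell_i-\ell_i^\star). \tag{A.9}
$$

Take a point that maximizes $\|\ell_i-\ell_i^\star\|^2$ over $\Omega$. By Lemma A.1, $\ell_i-\ell_i^\star$ is a constant vector at this point. Its entries sum to zero, so it is zero. The maximum is therefore zero, and $\ell_i=\ell_i^\star$ throughout $\Omega$.

The bounded quantities $q_{iz}(t)$, for valid pairs, and $\ell_i(t)$ thus each have a single limit point, so they converge. The softmax of $\ell_i^\star$ is (A.1). ∎

### A.2 Transfer to target prompts

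*Proof of Theorem 3.1.* Applying (A.8) to $\phi(x')$ gives

$$
(\theta_t-\theta_0)\phi(x')=\sum_ic(x',x_i)\big(\ell_i(t)-\ell_i^0\big). \tag{A.10}
$$

The vectors $\ell_i-\ell_i^0$ and $\log(p_i/p_i^0)$ differ by a constant, so exponentiating gives (3.2). By Theorem A.2 we may let $t\to\infty$ in (3.2), which yields

$$
\pi_\infty^\beta(z|x')\propto\pi_0(z|x')\exp\Big(\frac1\beta\sum_ic(x',x_i)\,r_{iz}(w_\star)\Big). \tag{A.11}
$$

For a valid pair, (3.1) gives $\pi_{w_\star}(y|x_i,z)\propto\pi_0(y|x_i,z)\exp(\mathbb 1_{y\in\mathcal A(x_i)}/\beta)$. Since $R_0(x_i,z)>0$,

$$
0\le1-r_{iz}(w_\star)\le e^{-1/\beta}/R_0(x_i,z)=o(\beta)\qquad\text{as }\beta\downarrow0.
$$

For all other pairs, $r_{iz}=0$. The exponent in (A.11) is therefore $s(z)/\beta+o(1)$. Divide all weights by $\exp(\max_ks(k)/\beta)$. The weight of $z$ then tends to $\pi_0(z|x')\mathbb 1_{z\in\mathcal S(x')}$. Normalizing gives the first formula in (3.3), and summing over $\mathcal M(x')$ gives the second. ∎

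*Proof of Corollary 3.2.* By (A.4) and Assumption 2, $\dot w\,\phi(x',z)=0$ for every $z$. Hence $R_{w_t}(x',z)=R_0(x',z)$ for all $t$ and $\beta$. Substitute this and (3.3) into the definition of the reward. ∎

## B The Convergence Rate

The auxiliary Theorem A.1 of Cheng et al. (2026) also contains an exponential rate. The proofs above do not need it, but it follows from them by linearization. We use the following standard result (Khalil, 2002, Chapter 4): an equilibrium of a smooth autonomous ODE is locally exponentially stable if every eigenvalue of the Jacobian there has negative real part.

**Proposition B.1 (Exponential convergence).** *Let Assumption 1 hold and let $\beta>0$. Then $(\theta_t,w_t)$ converges exponentially fast, and so do both policies on each prompt. Moreover, there are $C_\beta,\lambda_\beta>0$ such that, for all $x'$ and $t\ge0$,*

$$
\big\|\pi_{\theta_t}(\cdot|x')-\pi_\infty^\beta(\cdot|x')\big\|_{\rm TV}\le C_\beta e^{-\lambda_\beta t}\sum_i|c(x',x_i)|.
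$$

*Proof.* All pairs $(i,z)$ below are valid. Let $E$ be the span of the $\phi_{iz}$. Replace each $u_y$ by its orthogonal projection onto $E$, which preserves (3.1).

Let $\mathcal W$ be the space of matrices $W$ with rows in $E$ such that the entries of each $W\phi_{iz}$ sum to zero. Both $u$ and the right side of (A.4) lie in $\mathcal W$, so $W_t=w_t-w_\star$ does too. If $W\in\mathcal W$ and every $W\phi_{iz}$ is constant, then these vectors vanish and $W=0$. Steps 3 and 4 above therefore show that $W_t\to0$ and $v_i(t)=\ell_i(t)-\ell_i^\star\to0$.

Equations (A.4) and (A.5) define a smooth ODE for $W\in\mathcal W$ and zero-sum vectors $v_1,\dots,v_n$, with an equilibrium at the origin. Since $\dot W=0$ whenever $W=0$, the Jacobian at the origin is block triangular. Its two diagonal blocks are self-adjoint, with quadratic forms

$$
-\frac\beta n\sum_{(i,z)}p_{iz}\operatorname{Var}_{q_{iz}}(W\phi_{iz})
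\qquad\text{and}\qquad
-\beta\sum_i\kappa_i\operatorname{Var}_{p_i}(v_i),
$$

where the policies take their limiting values. Both forms are negative definite on these spaces, so the origin is locally exponentially stable. The trajectory converges to the origin, and hence does so exponentially fast. The remaining claims follow from (A.8), (A.10) and the Lipschitz continuity of softmax. ∎
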